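# TIED WITHOUT A SYMMETRY: GRADIENT DESCENT REFINES THE ALPHABET OF A WORD PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a symmetry of a task exchanges two symbols, training keeps their input weights equal if they start equal. We ask the converse: if training never tells two symbols apart, must a symmetry exchange them? We study the word problem of a finite group, supervised by the accept bit and trained on the expected loss from equal input columns. We define a refinement of the alphabet that counts accepted strings. No network can refine faster than one round per step. We prove that an LSTM, a GRU and an Elman network of width at least twice the alphabet's size perform exactly one round per step, for almost every such start and almost every sequence of step sizes. The refinement can stop short of the orbits of the symmetries. On twenty binary counters there is an alphabet with no symmetry under which every feature but one is capped throughout training. Among abelian groups of order above 32, symmetry explains every permanent tie only at prime order. Unless NP equals coNP, no wider notion of symmetry with efficiently checkable witnesses explains them all.

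## 1 INTRODUCTION

A network can use the difference between two symbols only after training has given them different input weights. For the word problem of a finite abelian group, Anonymous (2026) show that a symmetry can prevent this. If an automorphism of the group exchanges two symbols and preserves the distribution of strings, then input columns that agree on the orbits continue to agree, and every feature the automorphism moves is capped. They call the remaining features protected, and predict that the cheapest protected feature is built first. Their argument is of a standard kind, in which a symmetry of the loss yields an invariant subspace (Palais, 1979; Chen et al., 2023; Ziyin, 2024; Musat et al., 2026). Such arguments give a sufficient condition for a tie. Here we ask for the exact condition: which symbols does training never tell apart, and is a symmetry the reason?

Specifically, we start all input columns equal, so that any difference between them comes from the task. The gradient on a symbol's column depends on how often that symbol completes an accepted string. It sees the rest of the string only through distinctions the network has already made. Each new distinction can therefore reveal further ones, and the process ends at a partition of the alphabet that reveals nothing new (section 2.3).

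We prove that this process describes training exactly. It bounds every network that reads symbols through input columns (Lemma 2). The three cells of Anonymous (2026) attain the bound at every step, with all their weights trained and at a width independent of the group and of the length of the strings (Theorem 3). These statements about ties hold for non-abelian groups too.

We then compare the final partition with the orbits. They coincide under the one-way and signed alphabets of Anonymous (2026), so those alphabets cannot distinguish the two explanations (Lemma 4). Under other alphabets they differ, already for an automaton with six states, and a protected feature can be capped for ever (section 4). The gap cannot be closed by a more generous definition of symmetry, because deciding whether a tie is permanent is coNP-hard (section 5).

## 2 PROBLEM SETTING

### 2.1 The task

Let $G$ be a finite abelian group, a product of counters. A **presentation** is a generating set $A\subseteq G$ containing the no-op $0$, with a positive distribution $p$ on $A$. The other elements of $A$ are the advance symbols. Symbols $s_1,s_2,\ldots$ are drawn independently from $p$. The state is $c_t=s_1+\cdots+s_t$ and the label is $y_t=\mathbf 1[c_t=0]$.

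We take the following terms from Anonymous (2026). A **class**, or feature, is a character of $G$ together with its conjugate. A **symmetry** is an automorphism of $G$ that preserves $A$ and $p$. A class is **protected** if every symmetry fixes its characters, and **symbol-blind** if they are constant on the advance symbols. The **cheapest** classes are the non-trivial ones that maximise $|\mathbb E\chi(s_1)|$.

### 2.2 The network and its start

A network has one input column $u_s$ for each symbol, and other weights $\theta'$. Its hidden state $h_t$ and its logit $f_t$ are smooth functions of $(u_{s_1},\ldots,u_{s_t};\theta')$. Training minimises the expected cross-entropy over prefixes of length at most $T$,

$$\mathcal L=\sum_{t=1}^T\lambda_t\,\mathbb E\big[\log(1+e^{f_t})-y_tf_t\big],\qquad \lambda_t>0. \tag{1}$$

The **three cells** are the LSTM, the GRU and the Elman network with tanh units. Each has width $H$, biases, zero initial state and readout $f_t=v\cdot h_t+b$.

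**Definition 1 (Blank start).** Initial weights are **blank** when all input columns are equal. The other weights are arbitrary.

The blank starts form a linear space, and "almost every" refers to Lebesgue measure.

### 2.3 The refinement

For a partition $\Pi$ of $A$, a **block word** is a sequence $\varpi=O_1\cdots O_n$ of its blocks, with $n\ge0$. Put $p(\varpi)=\prod_ip(O_i)$ and

$$q(\varpi,s)=\mathbb P\big(s_1+\cdots+s_n+s=0\ \big|\ s_1\in O_1,\ldots,s_n\in O_n\big). \tag{2}$$

**Definition 2 (Signature, regular).** The **signature** of $s$ over $\Pi$ consists of $p(s)$ and the numbers $q(\varpi,s)$ for $|\varpi|<T$. The partition is **regular** when the signature is constant on each block.

Let $\Pi_0=\{A\}$. One **round** forms $\Pi_{n+1}$ by splitting each block of $\Pi_n$ according to the signature over $\Pi_n$. After at most $|A|-1$ rounds nothing changes, and we call the result $\Pi_*$. The empty block word separates the no-op in the first round.

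**Lemma 1.** *$\Pi_*$ is the coarsest regular partition. The orbits of the symmetries form a regular partition, so each block of $\Pi_*$ is a union of orbits.*

**Definition 3 (Visible, capped).** A class is **visible** when its characters are constant on every block of $\Pi_*$, and **capped** otherwise.

Every visible class is protected. The question is whether anything is lost between the two.

## 3 WHICH SYMBOLS TRAINING TELLS APART

### 3.1 No network outruns the refinement

Call an optimiser **coordinatewise** if it moves each weight using only that weight's past values and gradients, by the same rule in every column. Gradient descent, momentum and Adam from zero moments qualify, with or without weight decay.

**Lemma 2.** *Take any network and a blank start. After $n$ steps of a coordinatewise optimiser the columns agree on each block of $\Pi_n$. Under gradient flow they agree on each block of $\Pi_*$ at all times. In both cases, throughout training and at every length $t$,*

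$$\big\|\mathbb E[h_t\overline{\chi(c_t)}]\big\|^2\le\kappa_\chi^{\,t}\,\mathbb E\|h_t\|^2,\qquad \kappa_\chi=\sum_{O\in\Pi_*}p(O)\Big|\frac1{|O|}\sum_{s\in O}\chi(s)\Big|^2, \tag{3}$$

*and $\kappa_\chi<1$ exactly when the class of $\chi$ is capped.*

The passage from a tie to the cap (3) is that of Anonymous (2026, Lemma 3). The new part is that the tie needs no invariance of the loss. A tie also prevents the network from recognising the language: if $s\ne s'$ are tied and the string $xs$ is accepted, then $xs'$ is rejected and has the same logit.

### 3.2 The three cells keep pace with it

Lemma 2 leaves room for further ties. A particular cell of modest width might be blind to part of a signature. Its columns also cannot be chosen to expose that part, since training determines them. Our main result is that neither obstacle arises.

**Theorem 3.** *Take any of the three cells with $H\ge2|A|$, and train all its weights.*

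*(a) Fix $n$. For almost every blank start and positive step sizes $(\eta_1,\ldots,\eta_n)$, two symbols have equal columns after $n$ steps of gradient descent exactly when they share a block of $\Pi_n$.*

*(b) For almost every blank start and positive time, two symbols have equal columns under gradient flow exactly when they share a block of $\Pi_*$.*

*In both cases, two strings have the same hidden state exactly when they have the same block word over the partition named.*

So under (b) the hidden state determines $\chi(c_t)$ for every visible class, and obeys the cap for every other class. The proof saturates one hidden unit until it no longer affects training. Its incoming weights can then be varied freely, and the gradient on its input entries reads off the whole signature (appendix A.3).

The proofs of Lemma 1, of the ties in Lemma 2 and of Theorem 3 do not use commutativity. They use only that rotating a string preserves acceptance, so they hold for every finite group.

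## 4 WHEN A SYMMETRY IS THE REASON

### 4.1 The one-way and signed alphabets

The one-way alphabet has the unit vectors $e_j$ as its advance symbols. The signed alphabet has $\pm e_j$, with every modulus above 2. In both, the advance symbols are equally likely.

**Lemma 4.** *Under either alphabet, if $T$ is at least the largest modulus, the blocks of $\Pi_*$ are the orbits.*

With Theorem 3, this shows that the ties found by Anonymous (2026) are the only permanent ones for these alphabets.

### 4.2 Three instances with further ties

In each instance below the advance symbols are equally likely, and they form a single block of $\Pi_*$ for every $T$. Only a symbol-blind class is then visible.

**Six states.** Take $G=\mathbb Z_2\times\mathbb Z_3$, with advance symbols $(0,1)$ and $(1,1)$, and a no-op of probability $w/(w+2)$. The advance symbols have orders 3 and 6, so the only symmetry is the identity. Let $\varpi$ contain $n$ advance blocks. If $3\nmid n+1$, then $q(\varpi,s)=0$ for both symbols. Otherwise $n\ge2$, the first counter is uniform, and $q(\varpi,s)=1/2$ for both. So the tie is permanent.

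The classes that read the first counter have $|\mathbb E\chi|=w/(w+2)$, and the symbol-blind class has $\sqrt{w^2-2w+4}/(w+2)$. For $w>2$, therefore, every cheapest protected class is capped.

**The cube.** Take $G=\mathbb Z_2\times\mathbb Z_4$, with advance symbols $e_1$ and $\pm e_2$. The Cayley graph is a cube, so at each length equally many walks lead from $0$ to each of its three neighbours. The three symbols stay tied. The only non-trivial symmetry reverses the second counter, so the first counter's own class is protected and capped.

**Equal counters.** There is a doubly even self-dual code $C\subset\mathbb Z_2^{40}$ of minimum weight 8 with no non-trivial automorphism (Tonchev, 1989; see also Betsumiya et al., 2012). In every code with these parameters, the number of codewords of a given weight that contain a given coordinate is independent of the coordinate (Assmus & Mattson, 1969).

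Take $G=\mathbb Z_2^{40}/C\cong\mathbb Z_2^{20}$, with the images of the 40 unit vectors as advance symbols. A symmetry permutes the coordinates and preserves $C$, so it is the identity. Now $q(\varpi,e_i)$ is the sum, over $c\in C$, of the probability that the symbol counts have parity vector $c+e_i$. That probability depends only on the weight of $c$ and on $c_i$, so the sum is independent of $i$. All $2^{20}-1$ non-trivial classes are protected, and all but the parity of the number of advances are capped.

### 4.3 Which groups allow this

**Theorem 5.** *Let $|G|>32$ and $T\ge|G|$. The blocks of $\Pi_*$ are the orbits for every presentation of $G$ if and only if $|G|$ is prime. If $G$ is not elementary abelian, some presentation caps a protected class.*

The proof adapts two classical arguments about Schur rings: their classification at prime order, and Wielandt's construction from lines in a plane (Wielandt, 1964).

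## 5 WHY A WIDER NOTION OF SYMMETRY WOULD NOT SUFFICE

The tie on the cube does come from a symmetry of another kind, an automorphism of the Cayley graph. One might hope that every permanent tie has some such hidden cause. A symmetry is a short witness that can be checked quickly, and the next result rules out every explanation with that property.

**Theorem 6.** *From a 3-CNF formula with $m\ge1$ clauses one can construct in polynomial time a presentation of a product of binary counters, with one marked counter and two marked symbols, such that the following holds for every $T\ge2m+2$.*

*(a) If the formula is satisfiable, every block of $\Pi_4$ is a single symbol, so every class is visible.*

*(b) If it is unsatisfiable, the marked symbols share a block of $\Pi_*$, and the marked counter's own class is capped.*

*Consequently, unless $\mathrm{NP}=\mathrm{coNP}$, permanent ties do not all have certificates of polynomial size that can be verified in polynomial time.*

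In case (a), four steps of gradient descent separate all the symbols (Theorem 3). In case (b), no network recognises the language from a blank start, however long it trains (Lemma 2). Size here means the length of the list of symbols and their probabilities, which can be far smaller than $|G|$.

## 6 RELATED WORK

**Invariant subspaces.** Anonymous (2026) is the closest work. Musat et al. (2026) derive an invariant manifold for transformers from symmetries of the data. Zhao et al. (2025) study manifolds that are invariant for every dataset, and show for two-layer networks that these come from symmetries. We fix the task and let the architecture vary, and find that the corresponding converse fails.

**What gradients see.** Yao et al. (2026) relate the growth of embeddings from small weights to statistics of a token, its label and its context, which they call signatures. We borrow the word. Their contexts name individual tokens, while ours name only the blocks separated so far, and this gives a recursion with an exact end point. Cancellation of gradients is well known for parities (Shalev-Shwartz et al., 2017), and it drives our six-state instance. Zhang & Li (2026) measure such cancellation within cosets in networks trained to name the state.

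**Colour refinement.** Refining a partition by counts until it is stable is an old idea. It describes what message-passing networks can express (Xu et al., 2019), and Amir et al. (2023) use analyticity to obtain such separations at generic weights, as we do. It has been computed by a conditional gradient method (Kersting et al., 2014) and applied to the coordinates of a code (Sendrier, 2000). In coupled differential equations, balanced partitions give synchrony without symmetry (Golubitsky et al., 2005). With one advance block closed under negation, our regularity is 1-walk-regularity of the Cayley graph (Dalfó et al., 2009), for walks shorter than $T$. Our contribution is to identify the refinement that training performs, and to prove that the standard recurrent cells perform all of it.

## 7 CONCLUSION

From a blank start, training on the accept bit separates the symbols that the refinement separates, and no others. Symmetry is one way for the refinement to stop, and on abelian groups of order above 32 it is the only way just at prime order.

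Our results concern exactly equal columns and the expected loss, the idealisation also made in Lemma 3 of Anonymous (2026). Random columns or sampling noise can break a tie, and we do not bound how soon. We also do not prove that a visible class acquires a large share of the hidden state's energy, only that the hidden state determines it.

## A PROOFS

We write $\operatorname{sig}(x)=1/(1+e^{-x})$.

### A.1 Lemma 1

Suppose $\Pi$ refines $\Pi'$. For a block word $\varpi'$ over $\Pi'$, the number $q(\varpi',s)$ is the average of $q(\varpi,s)$ over the block words $\varpi$ of $\Pi$ that refine it. The weights $p(\varpi)/p(\varpi')$ do not depend on $s$. So equal signatures over $\Pi$ give equal signatures over $\Pi'$.

By induction, a regular partition refines every $\Pi_n$. Since $\Pi_*$ is regular by construction, it is the coarsest one. A symmetry $\alpha$ preserves each orbit, the distribution $p$ and acceptance, so over the orbits $q(\varpi,\alpha s)=q(\varpi,s)$. □

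### A.2 Lemma 2

Let the columns agree on the blocks of $\Pi$. Then the logit, and its gradient $\partial_\tau f$ in the column read at position $\tau$, depend only on the block word. For $\varpi=O_1\cdots O_t$ write $\varpi^\tau=O_{\tau+1}\cdots O_tO_1\cdots O_{\tau-1}$. Rotation preserves acceptance, so for $s$ in a block $O$,

$$\nabla_{u_s}\mathcal L=p(s)\sum_{t\le T}\lambda_t\sum_{\tau\le t}\ \sum_{|\varpi|=t,\ O_\tau=O}p(\varpi^\tau)\big(\operatorname{sig}f(\varpi)-q(\varpi^\tau,s)\big)\,\partial_\tau f(\varpi). \tag{4}$$

Thus two symbols of one block with equal signatures over $\Pi$ receive equal gradients.

Suppose that after each step $r\le n$ the columns agree on $\Pi_r$. Two symbols in one block of $\Pi_{n+1}$ have equal signatures over each of $\Pi_0,\ldots,\Pi_n$. They have therefore had the same values and gradients throughout, and they agree after step $n+1$.

For a regular partition, (4) makes the gradient tangent to the subspace where the columns agree on blocks. By uniqueness of solutions, gradient flow stays in that subspace.

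For (3), $h_t$ is a function of the block word $\varpi$ over $\Pi_*$. Given $\varpi$, the symbols are independent and uniform on their blocks. Hence $Z=\mathbb E[\overline{\chi(c_t)}\mid\varpi]$ is a product of block means, and $\mathbb E|Z|^2=\kappa_\chi^t$. Apply the Cauchy–Schwarz inequality to $\mathbb E[h_tZ]$. Finally, a mean of unit complex numbers has modulus 1 exactly when they are all equal. □

### A.3 Theorem 3

**Sleeping units.** Let $\Psi(r)$ be either $(r-1)/(r+1)$ or its hyperbolic tangent. In both cases $\Psi$ is analytic with $\Psi'>0$ on $(-1,\infty)$. For fixed $\delta\in[0,\infty)^H$ consider the cell

$$z_t=Wh_{t-1}+u_{s_t}+\beta,\qquad h_{t,i}=\Psi(\delta_ie^{2z_{t,i}}),\qquad h_0=0. \tag{5}$$

At $\delta_i=1$, unit $i$ has activation $\psi=\tanh$ or $\psi=\tanh\circ\tanh$. Any other positive $\delta_i$ amounts to a translation of the bias $\beta_i$, and so gives the same family of training trajectories.

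At $\delta_i=0$ the unit **sleeps**: it equals $\Psi(0)$ at every $t\ge1$, like the constant units of Fukumizu & Amari (2000). The loss then does not depend on its incoming weights, which are the row $W_i$, the bias $\beta_i$ and the entries $u_{s,i}$. These keep their initial values and affect neither the hidden states nor the training of the other weights.

Let $N_j$ be the network with $\delta_i=1$ for $i\le j$ and $\delta_i=0$ for $i>j$.

**Runs.** A **run** is a pair $(\theta_0,\xi)$ with $\theta_0$ blank. In (a), $\xi\in[0,\infty)^n$ lists the step sizes. In (b), $\xi\in[0,\infty)$ is the time. The flow exists for all time, because $\int\|\dot\theta\|^2\le\mathcal L(\theta_0)$. The weights at the end of a run are analytic in $(\theta_0,\xi)$ and continuous in $\delta$. We write $\equiv$ for equality at the end of every run, and use two facts.

- **(G)** An equality of analytic quantities that does not hold identically fails for almost every run.
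- **(L)** An identity of $N_{j+1}$ among $W$, the columns and the hidden states also holds in $N_j$. Indeed, it holds for every $\delta_{j+1}>0$, and passes to the limit $\delta_{j+1}\to0$.

Let $\Pi^j$ be the partition given by the relation $u_s\equiv u_{s'}$ in $N_j$. By (L), $\Pi^{j+1}$ refines $\Pi^j$.

**Lemma 7.** *If $\Pi^j=\Pi^{j+1}=\Pi$, then for almost every run of $N_{j+1}$, different block words over $\Pi$ have different hidden states.*

*Proof.* There are countably many pairs of strings. By (G), it suffices to show that strings with identically equal states have the same block word.

They have the same length. To see this, take $\xi=0$, zero columns, $W_1=(1,0,\ldots,0)$ and $\beta_1=1$. Then $h_{t,1}=\psi(h_{t-1,1}+1)$ increases strictly with $t$.

Now suppose $h(xs)\equiv h(x's')$ with $|x|=|x'|$. Since $\psi$ is injective,

$$W_i\cdot\big(h(x)-h(x')\big)+u_{s,i}-u_{s',i}\equiv0\qquad(i\le j+1). \tag{6}$$

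By (L), equation (6) holds in $N_j$ too. There $u_{s,j+1}=u_{s',j+1}$, and the row $W_{j+1}$ can be varied freely without changing $h$. So $h(x)\equiv h(x')$ in $N_j$. The equations with $i\le j$ then give $u_s\equiv u_{s'}$ in $N_j$, the sleeping entries being equal already. Hence $s$ and $s'$ share a block of $\Pi^j$.

Since $\Pi^j=\Pi^{j+1}$, we have $u_s\equiv u_{s'}$ in $N_{j+1}$ as well. There the sleeping coordinates of $h(x)-h(x')$ vanish, and (6) says that the leading $(j+1)\times(j+1)$ block of $W$ annihilates the others. The determinant of that block is not identically zero, as $\xi=0$ shows. So $h(x)\equiv h(x')$ in $N_{j+1}$, and induction on the length finishes the proof. □

**Lemma 8.** *Let $\Pi^j=\Pi^{j+1}=\Pi$ with $j+2\le H$, and let $s,s'$ lie in one block $O$ of $\Pi$. If $\nabla_{u_s}\mathcal L\equiv\nabla_{u_{s'}}\mathcal L$ in $N_{j+2}$, then $s$ and $s'$ have the same signature over $\Pi$.*

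*Proof.* Put $i=j+2$. The identity $\partial\mathcal L/\partial u_{s,i}\equiv\partial\mathcal L/\partial u_{s',i}$ holds for every $\delta_i>0$. By the chain rule, each of its terms carries a factor $2\delta_ie^{2z_{\tau,i}}\Psi'(\delta_ie^{2z_{\tau,i}})$. Divide by $2\delta_i\Psi'(0)$ and let $\delta_i\to0$. In $N_{j+1}$ we obtain

$$\sum_{t\le T}\lambda_t\sum_{\tau\le t}\mathbb E\Big[\big(\mathbf 1[s_\tau=s]-\mathbf 1[s_\tau=s']\big)(\operatorname{sig}f_t-y_t)\,\frac{\partial f_t}{\partial h_{\tau,i}}\,e^{2z_{\tau,i}}\Big]\equiv0. \tag{7}$$

For $\tau=t$ the derivative in (7) is $v_i$. For $\tau<t$ it involves neither $v_i$ nor $b$, because $h_{t,i}$ is constant.

The translation $(v_i,b)\mapsto(v_i+1,\,b-\Psi(0))$ leaves every logit of $N_{j+1}$ unchanged at all weights, so it commutes with training. Apply it to the start and subtract the two copies of (7). Only the terms with $\tau=t$ remain, with the derivative replaced by 1.

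Unit $i$ sleeps, so $z_{t,i}=a\cdot h_{t-1}+\text{const}$, where $a=W_i$ is arbitrary. The columns of $N_{j+1}$ agree on $\Pi$. Grouping strings by block word gives

$$\sum_{|\varpi|<T}\lambda_{|\varpi|+1}\,p(\varpi)\,D(\varpi)\,e^{2a\cdot h(\varpi)}=0\qquad\text{for all }a\in\mathbb R^H,$$

where

$$D(\varpi)=\big(p(s)-p(s')\big)\operatorname{sig}f(\varpi O)-p(s)q(\varpi,s)+p(s')q(\varpi,s').$$

Neither $h(\varpi)$ nor $D(\varpi)$ depends on $a$. By Lemma 7 the vectors $h(\varpi)$ are distinct for almost every run, and exponentials with distinct exponents are linearly independent. So $D(\varpi)\equiv0$ for each $\varpi$.

At $\xi=0$, varying $b$ varies $\operatorname{sig}f(\varpi O)$. Therefore $p(s)=p(s')$, and then $q(\varpi,s)=q(\varpi,s')$. □

**Part (a) for $N_H$.** Write $\Pi^{j,n}$ for $\Pi^j$ after $n$ steps. It becomes finer as $j$ grows, and also as $n$ grows, since the last step size may be zero. By Lemma 2, $\Pi_n$ refines it.

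We show by induction that $\Pi^{j,n}=\Pi_n$ for $2n\le j\le H$. The case $n=0$ is the blank start. Suppose the claim holds for $n$, let $2n+2\le H$, and let $s,s'$ share a block of $\Pi^{2n+2,n+1}$. They then share a block of $\Pi_n$. The last step keeps their columns equal for every $\eta_{n+1}$, so their gradients after $n$ steps are identically equal in $N_{2n+2}$. Lemma 8 with $j=2n$ puts them in one block of $\Pi_{n+1}$. This proves the claim.

Since $H\ge2|A|$, we get $\Pi^{H,n}=\Pi_n$ for $n\le|A|$. For larger $n$ it follows from monotonicity in $n$, because $\Pi_n=\Pi_*$. Now apply (G).

**Part (b) for $N_H$.** The $|A|+1$ partitions $\Pi^0,\Pi^2,\ldots,\Pi^{2|A|}$ form a chain, and each has between 1 and $|A|$ blocks. So $\Pi^j=\Pi^{j+1}=\Pi^{j+2}$ for some $j\le H-2$. Columns that agree at all times have equal gradients, so Lemma 8 shows that $\Pi^j$ is regular. By Lemma 1 it refines $\Pi_*$, and hence so does $\Pi^H$. Lemma 2 gives the reverse refinement, and (G) finishes.

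**Hidden states.** In each part, the partition named equals both $\Pi^j$ and $\Pi^{j+1}$ for some $j<H$. In (a) take $j=2\min(n,|A|-1)$. Lemma 7 separates the block words in $N_{j+1}$, and (L) and (G) carry this to $N_H$. Strings with the same block word have the same state by Lemma 2.

**The three cells.** The Elman network is $N_H$ with $\psi=\tanh$. In a gated cell, shift each gate bias by $\pm\log\varepsilon$. Since $\operatorname{sig}(x+\log\varepsilon)=\varepsilon e^x/(1+\varepsilon e^x)$, the cell extends smoothly to $\varepsilon=0$, where each gate is the constant 0 or 1 and its weights receive no gradient.

For the GRU, open the reset gate and let the update gate select the candidate state. The limit is $N_H$ with $\psi=\tanh$. For the LSTM, close the forget gate and open the input and output gates. The limit is $N_H$ with $\psi=\tanh\circ\tanh$.

As in (L), an identical equality of columns or hidden states in the gated cell passes to this limit. So the gated cell has no identical equalities beyond those of Lemma 2, and (G) completes the proof. □

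### A.4 Lemma 4

Average (2) over the block words of $\Pi_*$ that avoid the no-op. For $t\le T$, the number of accepted strings of $t$ advance symbols that end in $s$ is then constant on each block.

Let $E_j(x)$ be the exponential generating function of the accepted strings in counter $j$'s symbols. The accepted strings of $t$ advances whose last symbol belongs to counter $j$ are counted by the coefficient of $x^{t-1}/(t-1)!$ in $E_j'\prod_{l\ne j}E_l$. Under the signed alphabet each of the counter's two symbols takes half.

If symbols of counters $i$ and $j$ share a block, then $E_i'/E_i=E_j'/E_j$ modulo $x^T$. Hence $E_i=E_j$ modulo $x^{T+1}$. If the moduli satisfied $m_i<m_j$, the coefficients of $x^{m_i}$ would differ, because only counter $i$ can wrap around in $m_i$ steps. So $m_i=m_j$, and the symbols share an orbit. Lemma 1 gives the converse. □

### A.5 Theorem 5

Write $\nu_\varpi$ for the distribution of the sum along $\varpi$. It is the convolution of the distributions on the blocks, and $q(\varpi,s)=\nu_\varpi(-s)$.

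**Prime order.** Work over $\Pi_*$, on whose blocks $p$ is constant. The complex span of the $\nu_\varpi$ with $|\varpi|\le n$ grows strictly with $n$ until it stabilises. So the words shorter than $|G|$ already span the whole convolution algebra $\mathcal A$ that the blocks generate. By regularity, every function in $\mathcal A$ agrees at $-s$ and $-s'$ when $s$ and $s'$ share a block.

Let $\Gamma$ be the group of non-zero multipliers that fix every block. These are symmetries. The primitive $|G|$-th roots of unity are linearly independent over $\mathbb Q$. So for $a,b\ne0$, the Fourier transform of $\nu_O$ agrees at $a$ and $b$ exactly when $aO=bO$. Any advance block also distinguishes the frequency $0$ from the others.

The transform of $\mathcal A$ is thus a unital algebra of functions on a finite set that separates exactly the $\Gamma$-orbits. It therefore contains every $\Gamma$-invariant function, and so does $\mathcal A$. Applying this to the indicator of $-\Gamma s$ gives $s'\in\Gamma s$.

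**A recipe for composite order.** Choose a partition $\Pi$ of an alphabet such that every convolution of uniform distributions on blocks is constant on $-O$, for each block $O$. Let $p$ be constant on blocks, with a different value on each. Then $\Pi$ is regular and $\Pi_1$ refines it, so $\Pi_*=\Pi$. Every symmetry maps each block to itself.

**Groups that are not elementary abelian.** Let $r$ be a prime dividing $|G|$, odd if possible, and let $M$ be a subgroup of index $r$. If $r=2$, choose $M$ to contain an element of order 4, which is possible since $|G|>4$. Take as blocks the single points of $M$ and the set $G\setminus M$. Their indicators span an algebra under convolution, so the recipe applies.

A symmetry $\alpha$ fixes $M$ pointwise. Since $rg\in M$ for every $g$, we have $r(\alpha g-g)=0$. So every character trivial on $G[r]=\{g:rg=0\}$ is protected.

A visible character is trivial on the subgroup generated by the differences within $G\setminus M$. That subgroup is $G$ for odd $r$ and $M$ for $r=2$, and in neither case does it lie in $G[r]$. Hence some protected class is capped, and the blocks are not the orbits.

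**Elementary abelian groups of composite order.** Since $|G|>32$, we can write $G=F^2\times E$, where $F$ is a field of order 8, 9 or a prime at least 5. Let $\zeta$ generate $F^\times$. Take as blocks:

- the no-op;
- each of the four lines of $F^2$ with slopes $0,\infty,1,\zeta$, without the origin;
- the rest of $F^2$;
- each vector of a basis of $E$, alone.

For distinct lines, $\mathbf 1_L*\mathbf 1_{L'}=\mathbf 1_{F^2}$, and $\mathbf 1_L*\mathbf 1_L=|F|\,\mathbf 1_L$. So the indicators of the blocks inside $F^2$ span an algebra. Translation by a non-zero element of $E$ moves the support off $F^2$. The recipe therefore applies.

A symmetry preserves the first three lines, so it acts on $F^2$ as $(x,y)\mapsto(\gamma x,\gamma y)$ for an additive map $\gamma$. It preserves the fourth, so $\gamma$ commutes with $\zeta$ and is multiplication by an element of $F$. It therefore preserves every line. But the rest of $F^2$ consists of $|F|-3\ge2$ punctured lines, so that block is not an orbit. □

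### A.6 Theorem 6

**The instance.** Take four copies of the formula on disjoint variables, numbered $r=1,\ldots,4$. An **occurrence** $i=(C,\ell)$ is a literal $\ell$ in a clause $C$ of any copy. The binary counters have the following unit vectors:

- $e_\star$, for the marked counter;
- $e_C$ for each clause, and $e_{v,1},e_{v,2},e_{v,3}$ for each variable that occurs;
- $a_i$ and $a_{i,1},\ldots,a_{i,4}$ for each occurrence.

Let $x_r$ be the sum of the $e_C$ over the clauses of copy $r$. For $i=(C,\ell)$, let $v$ be the variable of $\ell$, and let $\epsilon\in\{0,1\}$ be the value of $v$ that makes $\ell$ true. Put

$$(g_{i,1},\ldots,g_{i,4})=(e_{v,1},e_{v,2},e_{v,3},e_C),\qquad \alpha_i=(\epsilon,\epsilon,\epsilon,0),$$

and let $\alpha_i^r$ be $\alpha_i$ with bit $r$ flipped. For $\alpha\in\{0,1\}^4$, let $V_i(\alpha)$ be the span of the four vectors $g_{i,k}+\alpha(k)e_\star$.

The partition $\Pi$ has the singleton blocks $\{0\}$ and $\{a_{i,r}\}$, and the blocks

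$$K_r=\{x_r,\ x_r+e_\star\},\qquad B_i=a_i+V_i(\alpha_i),\qquad Q_{i,r}=a_i+a_{i,r}+x_r+V_i(\alpha_i^r).$$

These blocks are disjoint, have at most 16 elements each, and together generate the group. Their union is $A$. Give every symbol of the $k$-th block probability proportional to $k$, so that $\Pi_1$ refines $\Pi$. The marked symbols are those of $K_1$.

Each block is a coset of a subgroup, which we call its **direction**. The sum along a block word is uniform on a coset of the sum of its blocks' directions.

**(a) A satisfiable formula.** By appendix A.1, round $n+1$ separates any two symbols whose signatures differ over a partition that $\Pi_n$ refines.

*Round 2.* Fix a satisfying assignment. In each clause of copy $r$ choose a true occurrence $i$, and let $\varpi$ contain each chosen $B_i$ twice. Its length is $2m$, and its sum is uniform on $S=\sum_iV_i(\alpha_i)$. This subgroup contains every $e_C$ of the copy, and hence $x_r$. Consider a linear functional that sends $e_\star$ to 1, each $e_C$ to 0, and each $e_{v,k}$ to the value of $v$. It vanishes on $S$, so $e_\star\notin S$. Thus $q(\varpi,x_r)>0=q(\varpi,x_r+e_\star)$, and $\Pi_2$ splits every $K_r$.

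*Round 3.* The sum along $\{a_{i,r}\}\{x_r\}Q_{i,r}$ is uniform on $a_i+V_i(\alpha_i^r)$. A symbol of $B_i$ lies in this set exactly when its $g_{i,r}$-coordinate is 0. These four tests split $B_i$ into single symbols.

*Round 4.* Each symbol of $Q_{i,r}$ is the sum of $a_{i,r}$, a symbol of $B_i$ and a symbol of $K_r$. It alone completes those three symbols to an accepted string. So every block of $\Pi_4$ is a single symbol.

**(b) An unsatisfiable formula.** We show that $\Pi$ is regular. Let $O$ be a block that is not a singleton, and suppose $q(\varpi,s)>0$ for some $s\in O$. Let $S$ be the sum of the directions in $\varpi$. It suffices to show that $S$ contains the direction of $O$, since $q(\varpi,\cdot)$ is then constant on $O$.

Call $B_i,Q_{i,1},\ldots,Q_{i,4}$ the **family** of $i$. The coordinate $a_i$ shows that each family occurs an even number of times in $\varpi O$. So every family that occurs in $\varpi O$ occurs in $\varpi$. The blocks of a family have the same direction modulo $e_\star$, and $K_r$ has direction $\{0,e_\star\}$. We are therefore done if $e_\star\in S$.

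Assume $e_\star\notin S$. Then $\varpi$ contains no $K_r$, and no two different blocks of one family. Let $n_r$ count the positions of $\varpi O$ that hold $K_r$ or some $Q_{i,r}$.

Suppose some $n_r$ is odd. For each clause $C$ of copy $r$, the coordinate $e_C$ must be cancelled, so $\varpi$ contains a block from the family of some occurrence $(C,\ell)$. The formula is unsatisfiable, so two of these literals are a variable $v$ and its negation. Their vectors $\alpha_i$ differ in the first three bits, and each of the two blocks flips at most one bit. Hence for some $k\le3$ the subgroup $S$ contains both $e_{v,k}$ and $e_{v,k}+e_\star$. This contradicts $e_\star\notin S$, so every $n_r$ is even.

A family not containing $O$ appears as an even number of copies of a single block, so it contributes an even number to each $n_r$. If $O=K_r$, then $n_r$ would be odd. So $O$ belongs to a family, which appears in $\varpi$ as an odd number of copies of a single block $O'$. If $O'\ne O$, then for some $r$ exactly one of the two is $Q_{i,r}$, and $n_r$ is again odd. Therefore $O'=O$, and $S$ contains the direction of $O$.

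So $\Pi_*=\Pi$. The marked symbols share the block $K_1$, and the marked counter's character takes both signs on it.

**Certificates.** The marked symbols are permanently tied exactly when the formula is unsatisfiable. Polynomially verifiable certificates for permanent ties would therefore put unsatisfiability in NP. □
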